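# Bootstrap Lasso + Partial Ridge Confidence Intervals under Local Conditions and Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals based on refitting after the lasso are simple and short, but their justification usually requires the lasso to select one deterministic model. Liu, Xu and Li proved that the residual bootstrap is consistent for the lasso+partial ridge estimator under three main assumptions: the irrepresentable condition, a cliff separating all large coefficients from all small ones, and sparsity $s=o(\sqrt n)$. We remove these global assumptions for Gaussian designs with exponentially decaying correlations, without changing the procedure. At the usual lasso penalty, the sparsity may be $o(n/\log^2p)$, and the errors need only a finite variance. The only further condition concerns predictors within distance $O(\log\log p)$ of the target, and it can hold when the irrepresentable condition fails even there. We obtain the limiting coverage probability and, for an uncorrelated predictor, a necessary and sufficient condition for validity. In particular, with the default ridge penalty, a small coefficient is covered at the nominal rate only if it is $o(\sqrt n/p)$. The main step is a sup-norm expansion of the refitted estimators and their bootstrap versions that holds although the selected model is random. A companion result for fixed designs contains the original theorem.

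*Key words and phrases:* Bootstrap, Confidence interval, High-dimensional inference, Lasso+partial ridge, Leave-one-out analysis, Post-selection inference.

## 1. Introduction

When a linear model has more predictors than observations, it is common to select predictors by the lasso (Tibshirani 1996) and then refit their coefficients. Bootstrapping both steps gives confidence intervals that require no estimate of a precision matrix. The difficulty lies in knowing when these intervals can be trusted, because the lasso seldom selects the same model in two independent samples.

Existing theory largely avoids this difficulty by assumption. Chatterjee and Lahiri (2013) and Liu and Yu (2013) justified residual bootstraps for the adaptive lasso and for lasso+ols under conditions that give support recovery. Liu, Xu and Li (2020), henceforth LXL, introduced the lasso+partial ridge (LPR) estimator and its residual bootstrap (rBLPR) to accommodate small nonzero coefficients. Their main result, Theorem 3 of that paper, gives the estimator and its bootstrap version a common normal limit on the $\sqrt n$ scale. It assumes sub-Gaussian errors, $s^2/n\to0$, the irrepresentable condition of Zhao and Yu (2006), and cliff-weak-sparsity, which excludes every coefficient of intermediate size.

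Related results also make the entire selected set deterministic. Javanmard and Montanari (2013) and Zhao, Witten and Shojaie (2021) replace the true support by that of a noiseless lasso. Zhang and Politis (2022) require a gap around their threshold. Choudhury and Das (2026) treat generalized linear models through support recovery, with sparsity below $n^{1/3}$.

More is known about the de-sparsified lasso (Zhang and Zhang 2014). Li (2017) bootstraps it when the number of weak coefficients is $o(\sqrt n/\log p)$. For Gaussian designs, Javanmard and Montanari (2018) reach sparsity $o(n/\log^2p)$ by a leave-one-out argument. Bellec and Zhang (2022) go further with a degrees-of-freedom adjustment. These two analyses use the continuity of the lasso fit in the data. A refitted estimator jumps whenever a variable enters the model. Its bootstrap raises a second problem, since both the resampling center and the resampled errors depend on the design.

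In this paper, we resolve both problems. To our knowledge, no earlier result establishes bootstrap validity for a refitted lasso with far more than $\sqrt n$ coefficients of unrestricted size.

**Our contributions** are as follows.

First, we show that the lasso+ols and LPR estimators, and their bootstrap versions, solve population problems whose input is the parameter plus a linear statistic. The input error is $o(n^{-1/2})$ in every coordinate. No cliff, beta-min or irrepresentable condition is used.

Second, we prove the validity of rBLPR under a condition on a small neighborhood of the target. Outside this neighborhood, the coefficients are restricted only by sparsity.

Third, we determine when the method fails. For an uncorrelated predictor, we characterize validity over the whole range of its coefficient.

Fourth, for fixed designs, we give a more elementary theorem that contains the LXL theorem and needs neither the irrepresentable condition nor $s^2/n\to0$.

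Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. Proofs and examples are in the Appendix.

## 2. Framework and definitions

### 2.1 Overview and background

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=X\beta^0+\epsilon .$$
The errors are independent of $X$ and are i.i.d. from a fixed law $F$ with mean zero and variance $\sigma^2\in(0,\infty)$. Everything else may depend on $n$.

We write $X_k$ for a column, $X_{-k}$ for the remaining columns, and $X_T$ for the columns in a set $T$. For a vector $x$, the vector $x_T$ keeps the entries in $T$ and is padded with zeros where the dimension requires it. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $e_j$ is a basis vector. "With high probability" (w.h.p.) means with probability tending to one, jointly over the design, the errors and the resampling.

### 2.2 The LPR estimator and the rBLPR method

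For deterministic $\lambda_1,\lambda_2>0$, define the lasso and its support by
$$\hat b=\arg\min_b\Big\{\frac{\|Y-Xb\|^2}{2n}+\lambda_1\|b\|_1\Big\},\qquad \hat S=\operatorname{supp}(\hat b).$$
The lasso+ols estimator $\tilde\beta$ is the least squares fit on $\hat S$. The LPR estimator is
$$\hat\beta=\arg\min_b\Big\{\frac{\|Y-Xb\|^2}{2n}+\frac{\lambda_2}2\|b_{\hat S^c}\|^2\Big\}.$$
LXL use $\lambda_2=1/n$.

The rBLPR method draws $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the centered entries of $\hat\epsilon=Y-X\tilde\beta$. It then computes $\hat b^*,\hat S^*,\hat\beta^*$ from $Y^*=X\tilde\beta+\epsilon^*$. Let $t^*_\alpha$ be the conditional $\alpha$-quantile of $u^\top(\hat\beta^*-\tilde\beta)$. The interval for $u^\top\beta^0$ is $[u^\top\hat\beta-t^*_{1-\alpha/2},\,u^\top\hat\beta-t^*_{\alpha/2}]$.

**Definition 1.** The method is *valid* for $u^\top\beta^0$ if
$$\sup_t\big|P\{u^\top(\hat\beta-\beta^0)\le t\mid X\}-P\{u^\top(\hat\beta^*-\tilde\beta)\le t\mid X,Y\}\big|\to_p0 .$$
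It is *normal with bias $B$ and scale $\omega$*, both functions of $X$, if the following two conditional laws converge to $N(0,1)$ in probability:

- the law of $\{u^\top(\hat\beta-\beta^0)-B\}/\omega$ given $X$;
- the law of $u^\top(\hat\beta^*-\tilde\beta)/\omega$ given $(X,Y)$.

A normal method is valid if and only if $B/\omega\to_p0$. Its coverage probability given $X$ is
$$\Phi(z_{1-\alpha/2}-B/\omega)-\Phi(-z_{1-\alpha/2}-B/\omega)+o_p(1).\tag{1}$$

### 2.3 Population versions of the estimators

For a positive definite matrix $\Sigma$, define
$$\mathcal L(x)=\arg\min_b\big\{\tfrac12(b-x)^\top\Sigma(b-x)+\lambda_1\|b\|_1\big\},$$
$$\mathcal R_{T,\kappa}\,x=\arg\min_b\big\{\tfrac12(b-x)^\top\Sigma(b-x)+\tfrac\kappa2\|b_{T^c}\|^2\big\}.$$
The case $\kappa=\infty$ means the constraint $b_{T^c}=0$. The map $\mathcal R_{T,\kappa}$ is linear and fixes every vector supported on $T$.

Put $\mu(x)=\mathcal L(x)+\Sigma\{x-\mathcal L(x)\}$. By the Karush–Kuhn–Tucker (KKT) conditions, $\mathcal L(x)_l\ne0$ if and only if $|\mu_l(x)|>\lambda_1$. The population active set and the *margins* are
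$$A=\operatorname{supp}\mathcal L(\beta^0),\qquad m_l=\big||\mu_l(\beta^0)|-\lambda_1\big| .$$

## 3. Theoretical results

### 3.1 Overview

Theorem 1 reduces the estimators to their population versions. Theorem 2, our main result, uses this reduction to establish weak convergence of rBLPR under a local condition. Theorem 3 addresses sharpness, and Theorem 4 treats fixed designs.

### 3.2 An expansion without model selection consistency

**Condition 1.** The rows of $X$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{kk}=1$. There are constants $c_0,C_0>0$ and a metric $d$ on $\{1,\dots,p\}$ such that $p\ge(1+c_0)n$, $\Lambda_{\min}(\Sigma)\ge c_0$, and, for all $k,l$ and $t\ge0$,
$$|\Sigma_{kl}|\le C_0e^{-d(k,l)},\qquad \#\{i:d(k,i)\le t\}\le C_0(1+t)^{C_0}.$$

**Condition 2.** We have $\lambda_1\ge2\sigma\sqrt{(\log p)/n}$ and $sL^2/n\to0$, where
$$L=n\lambda_1^2/\sigma^2,\qquad s=1+\sum_l\min\{1,(\beta^0_l/\lambda_1)^2\}.$$

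Condition 1 covers Toeplitz matrices $\rho^{|k-l|}$, well-conditioned banded matrices, and their analogues on lattices. The procedure uses neither $\Sigma$ nor $d$. Condition 2 allows all $p$ coefficients to be nonzero. For $\lambda_1\asymp\sigma\sqrt{(\log p)/n}$, it reads $s=o(n/\log^2p)$. There is no restriction on $\lambda_2$.

Let $\Theta=\Sigma^{-1}$, $Z_k=X\Theta e_k$ and
$$\kappa=1/\operatorname{tr}\{(XX^\top+n\lambda_2I)^{-1}\}.$$
Let $\Xi_0=\Theta X^\top/n$, and let $\Xi$ be the $p\times n$ matrix with $k$th row
$$\kappa Z_k^\top(X_{-k}X_{-k}^\top+n\lambda_2I)^{-1}.$$

**Theorem 1.** *Under Conditions 1 and 2, there is a constant $C$ such that, w.h.p., $C^{-1}\le\kappa/(p/n+\lambda_2)\le C$ and*
$$\begin{aligned}
\hat b&=\mathcal L(\beta^0+\Xi_0\epsilon+\Delta_1),\\
\tilde\beta&=\mathcal R_{\hat S,\infty}(\beta^0+\Xi_0\epsilon+\Delta_2),\\
\hat\beta&=\mathcal R_{\hat S,\kappa}(\beta^0+\Xi\epsilon+\Delta_3),
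\end{aligned}$$
*where*
$$\max_i\|\Delta_i\|_\infty\le C\sigma L\sqrt s/n=o(n^{-1/2}).$$
*All three estimators are within $C\lambda_1$ of $\beta^0$ in sup norm. The same statements hold for the estimators computed from $Y^*$, with $(\tilde\beta,\epsilon^*,\hat S^*)$ in place of $(\beta^0,\epsilon,\hat S)$.*

**Remark 1.** For Gaussian errors and exactly sparse $\beta^0$, the expansion of $\hat b$ is essentially Theorem 3.8 of Javanmard and Montanari (2018). The new statements concern the two refits and the bootstrap. The effective penalty $\kappa$ is familiar from ridge and ridgeless regression (Hastie et al. 2022). It stays of order $p/n$ as $\lambda_2\to0$, which agrees with the insensitivity to $\lambda_2$ that LXL observed in simulations.

### 3.3 Weak convergence of the rBLPR method

Let $u\ne0$ be deterministic, with a bounded number of nonzero entries. Put $r=C_1\log L$, where $C_1$ depends only on $c_0,C_0$ and is specified in the proof. Let $N$ be the set of indices within distance $2r$ of $\operatorname{supp}(u)$.

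**Condition 3 (Local margin).** With $\ell_n=n^{-1/2}+\|\beta^0_{N\setminus A}\|_\infty$,
$$\ell_n^2\sum_{l\in N}m_l^{-2}\to0 .$$

Condition 3 says that no variable near the target is on the verge of entering or leaving the population lasso. It does not require the population lasso to classify these variables correctly. At the usual penalty, $|N|$ is at most a power of $\log\log p$.

**Theorem 2.** *Under Conditions 1–3, rBLPR is normal with bias and scale*
$$B=u^\top(\mathcal R_{A,\kappa}\beta^0-\beta^0),\qquad \omega=\sigma\|\Xi^\top\mathcal R_{A,\kappa}^\top u\| .$$
*Hence its coverage is given by (1), and it is valid if and only if $B/\omega\to_p0$.*

*Suppose further that $u=e_j$ and $\|\beta^0_{N\setminus A}\|_\infty=o(n^{-1/2})$.*

*(a) If $j\in A$, then the method is valid for $\beta_j^0$, and $\omega\asymp n^{-1/2}$ w.h.p.*

*(b) If $j\notin A$, then $\omega\asymp\sqrt n/(p+n\lambda_2)$ w.h.p. The method is valid for $\beta_j^0$ if and only if $(p+n\lambda_2)|\beta^0_j|/\sqrt n\to0$. If this quantity tends to infinity, the coverage tends to zero.*

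The next statement expresses the result in terms of the assumptions used by LXL.

**Corollary 1.** *Assume Conditions 1 and 2. Let $M$ be the ball of radius $3r$ around $j$, and let $S=\{l\in M:|\beta^0_l|\ge C_2\lambda_1\}$ for a sufficiently large constant $C_2$. Suppose that, for a constant $\eta\in(0,1]$,*
$$\|\beta^0_{M\setminus S}\|_\infty=o(n^{-1/2}),\qquad \max_{l\in M\setminus S}|\Sigma_{lS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta^0_S)|\le1-\eta .$$
*Then conclusion (a) holds if $j\in S$, and conclusion (b) holds if $j\notin S$.*

**Remark 2.** Thus it suffices to impose the cliff and the irrepresentable condition within $M$. If $|S|\le1$, the latter is automatic, because $|\Sigma_{kl}|\le1-c_0$ for $k\ne l$. Large coefficients need only be of order $\lambda_1$, whereas the LXL conditions make them much larger than $\sqrt s\,\lambda_1$. Section A2 gives an example in which Theorem 2 applies although the irrepresentable condition fails at the target itself.

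**Remark 3.** In case (b) with $p/n\to\infty$, both $\sqrt n(\hat\beta_j-\beta^0_j)$ and its bootstrap version tend to zero. Agreement of their limits on the $\sqrt n$ scale then says nothing about coverage. For $\lambda_2=1/n$, the coverage in fact tends to zero throughout the range $\sqrt n/p\ll|\beta_j^0|\ll n^{-1/2}$.

For an uncorrelated predictor, validity can be characterized without Condition 3.

**Theorem 3.** *Assume Conditions 1 and 2, and let $\Sigma_{jl}=0$ for all $l\ne j$. Put*
$$a_n=\sqrt n(|\beta_j^0|-\lambda_1),\qquad b_n=(p+n\lambda_2)|\beta_j^0|/\sqrt n .$$
*Then rBLPR is valid for $\beta^0_j$ if and only if $\min(e^{-a_n},b_n)\to0$. If $a_n\to-\infty$ and $b_n\to\infty$, the coverage tends to zero.*

Failure at intermediate coefficients is a known feature of post-selection inference (Leeb and Pötscher 2005). Theorem 3 locates both ends of the failure range for rBLPR, and shows that the other coefficients play no role in it.

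### 3.4 Fixed designs

In this subsection, $X$ is deterministic with $\|X_l\|^2=n$, and $G=X^\top X/n$. Let $A$ now be any set with $G_{AA}$ invertible, let $P_A$ be the projection onto the span of $X_A$, and let $z\in\{-1,1\}^A$. Put
$$f=(I-P_A)X\beta^0,\qquad b=G_{AA}^{-1}(X_A^\top X\beta^0/n-\lambda_1z).$$

**Condition 4.** The law $F$ is sub-Gaussian, $|A|=o(n)$, $\|f\|_\infty=O(1)$ and $\|f\|^2=o(n)$. After multiplication by $\sqrt{n/\log(2p)}$, both of the following tend to $+\infty$:
$$\min_{l\in A}\frac{z_lb_l}{\sqrt{(G_{AA}^{-1})_{ll}}},\qquad \min_{l\notin A}\Big\{\lambda_1\big(1-|G_{lA}G_{AA}^{-1}z|\big)-\frac{|X_l^\top f|}n\Big\}.$$

**Theorem 4.** *Let $D$ be the coordinate projection onto $A^c$. For $u\in\mathbb R^p$, put*
$$w=X(G+\lambda_2D)^{-1}u/n,\qquad B=-\lambda_2u^\top(G+\lambda_2D)^{-1}D\beta^0 .$$
*Under Condition 4, w.h.p.,*
$$u^\top(\hat\beta-\beta^0)=B+w^\top\epsilon,\qquad u^\top(\hat\beta^*-\tilde\beta)=w^\top\epsilon^* .$$
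*If $\|w\|_\infty/\|w\|\to0$, then rBLPR is normal with bias $B$ and scale $\sigma\|w\|$. Conditions 1–11 of LXL imply Condition 4, and their Theorem 3 follows.*

**Remark 4.** The set $A$ may contain null variables, so the irrepresentable condition is not required. This use of a noiseless active set follows Javanmard and Montanari (2013) and Zhao, Witten and Shojaie (2021). Unlike Theorems 1–3, Theorem 4 still makes the whole selected set deterministic.

## 4. Conclusion and future work

For Gaussian designs with decaying correlations, an rBLPR interval needs stable selection only near its target, and this remains true at nearly linear sparsity. The method is not uniformly valid. Its short intervals for small coefficients are reliable only on the scale $\sqrt n/p$.

Several cases remain open. Theorems 1–3 do not cover non-Gaussian or equicorrelated designs, a cross-validated $\lambda_1$, or the paired bootstrap. Our sparsity condition is also one logarithm stronger than the usual condition $s\log p=o(n)$ for consistent estimation, and we do not know whether that logarithm is necessary.

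## Appendix

Section A1 contains the proofs, and Section A2 gives examples related to Condition 3.

## A1. Proofs of the theorems

By rescaling, we take $\sigma=1$. We write $\lambda=\lambda_1$, so that $L=n\lambda^2$. Positive constants $c,C$ may change between occurrences. A vector is called *sparse* if it has at most $Cs$ nonzero entries. Under Condition 2, $4\log p\le L=o(\sqrt n)$.

Under Condition 1, the columns of $X$ are almost surely in general position. The lasso is then unique for every response and selects linearly independent columns (Tibshirani 2013). For two responses, monotonicity of the subdifferential shows that the differences $\Delta b$ and $\Delta\psi$ of the lasso solutions and residuals satisfy
$$(X\Delta b)^\top\Delta\psi\ge0.\tag{2}$$
Consequently, the lasso fit and residual are both 1-Lipschitz in the response.

### A1.1 Preliminary lemmas

The growth bound in Condition 1 gives, for each fixed $a>0$,
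$$\sum_le^{-ad(j,l)}\le C,\qquad\sum_{l:\,d(j,l)>t}e^{-ad(j,l)}\le Ce^{-at/2}.\tag{3}$$
In particular, $\|\Sigma\|\le C$. The first lemma uses the weighting argument of Combes and Thomas (1973).

**Lemma 1.** *There is a constant $\gamma>0$ with the following property. Write $\langle x\rangle_j=\sum_le^{-\gamma d(j,l)}|x_l|$. If $\Sigma h+v=\Sigma x+x'$ and $h_lv_l\ge0$ for all $l$, then*
$$|h_j|+|v_j|\le C(\langle x\rangle_j+\langle x'\rangle_j).$$

*Proof.* Let $\Omega=\operatorname{diag}(e^{-\gamma d(j,l)})_l$ and $\Sigma'=\Omega\Sigma\Omega^{-1}$. Then
$$|\Sigma'_{kl}-\Sigma_{kl}|\le C_0e^{-d(k,l)}(e^{\gamma d(k,l)}-1).$$
For $\gamma\le1/2$, these bounds have row and column sums at most $C\gamma$. Choose $\gamma$ so that $\|\Sigma'-\Sigma\|\le c_0/2$.

Take the inner product of $\Sigma'\Omega h+\Omega v=\Sigma'\Omega x+\Omega x'$ with $\Omega h$. This gives $\|\Omega h\|\le C(\|\Omega x\|+\|\Omega x'\|)$. The equation then gives the same bound for $\|\Omega v\|$. Finally, $\Omega_{jj}=1$ and $\|\Omega x\|\le\langle x\rangle_j$. ∎

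Taking $v=x=0$, and then applying the lemma to the optimality conditions of the population maps, we obtain
$$\|\Theta x\|_\infty\le C\|x\|_\infty,\qquad|\mu_j(x)-\mu_j(x')|\le C\langle x-x'\rangle_j,\tag{4}$$
$$|(\mathcal R_{T,\infty}x)_j|+(1+\kappa1_{j\notin T})|(\mathcal R_{T,\kappa}x)_j|\le C\langle x\rangle_j.\tag{5}$$
If $T$ and $A$ agree on the ball $Q$ of radius $t$ around $j$, then also
$$(1+\kappa1_{j\notin A})\,|(\mathcal R_{T,\kappa}x-\mathcal R_{A,\kappa}x)_j|\le Ce^{-\gamma t/2}\|x\|_\infty.\tag{6}$$
To see this, let $h=\mathcal R_{T,\kappa}x-\mathcal R_{A,\kappa}x$ and $v=-\Sigma h$. By (5), both have sup norm at most $C\|x\|_\infty$. On $Q$, we have $v_l=\kappa1_{l\notin A}h_l$. Now apply Lemma 1 and (3) to $\Sigma h_Q+v_Q=-\Sigma h_{Q^c}-v_{Q^c}$.

We use two systems of weights. In the *weighted case*,
$$W=(p+n\lambda_2)(XX^\top+n\lambda_2I)^{-1},$$
and $W_k$ is the same matrix with $X_{-k}$ in place of $X$. In the *unweighted case*, $W=W_k=I$. The row $Z_k^\top W_k/\operatorname{tr}W$ is the $k$th row of $\Xi$ in the first case and of $\Xi_0$ in the second. Note that $Z_k\sim N(0,\Theta_{kk}I)$ is independent of $X_{-k}$.

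**Lemma 2.** *The following hold w.h.p., in both cases and for all $k$.*

*(i) For a constant $c_\star>0$, we have $c_\star\sqrt n\|h\|\le\|Xh\|\le C\sqrt n\|h\|$ whenever $\|h\|_0\le s_\star=\lfloor cn/\log p\rfloor$. Also $\|Z_k\|\le C\sqrt n$ and $\max_l|\|X_l\|^2/n-1|=o(1)$.*

*(ii) The eigenvalues of $W$ and $W_k$ lie in $[c,C]$. In particular, $\kappa\asymp p/n+\lambda_2$.*

*(iii) $\|X^\top W_kZ_k-(\operatorname{tr}W)e_k\|_\infty\le C\sqrt{nL}$.*

*Proof.* For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Union bounds over supports and over $k$ give (i) and (ii).

For (iii), condition on $X_{-k}$ and write $X_k$ as $Z_k/\Theta_{kk}$ plus a function of $X_{-k}$. Gaussian tails for the linear forms and Bernstein's inequality for the quadratic form give (iii) with $\operatorname{tr}W_k$ in place of $\operatorname{tr}W$. The matrix $W_k-W$ has rank at most one and bounded norm, so the traces differ by at most $C$. ∎

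The next lemma is standard; compare Bickel, Ritov and Tsybakov (2009).

**Lemma 3.** *Suppose that Lemma 2(i) holds and $y=X\bar\theta+f+\zeta$, where $\bar\theta$ is sparse, $\|f\|\le C\sqrt{sL}$ and $\|X^\top\zeta\|_\infty\le3n\lambda/4$. Then the lasso solution $b$ for $y$ is sparse, and $\|X(b-\bar\theta)\|\le C\sqrt{sL}$. The same holds with $X_{-k}$ in place of $X$.*

*Proof.* Put $h=b-\bar\theta$. Multiplying the KKT conditions by $h$ gives
$$\|Xh\|^2+\tfrac14n\lambda\|h\|_1\le\|f\|\|Xh\|+Cn\lambda\sqrt s\,\|h\|.$$
Splitting $h$ into blocks of size $s_\star$ in decreasing order of magnitude gives $\|h\|\le C\|Xh\|/\sqrt n+C\|h\|_1/\sqrt{s_\star}$. Since $s/s_\star\to0$, the $\ell_1$ term is absorbed, and $\|Xh\|\le C\sqrt{sL}$.

For $T\subseteq\operatorname{supp}(b)$ with $|T|\le s_\star$, the KKT conditions give
$$\tfrac14n\lambda\sqrt{|T|}\le\|X_T^\top(f-Xh)\|\le C\sqrt{nsL}.$$
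Thus every such $T$ has $|T|\le Cs<s_\star$, so $b$ is sparse. ∎

The last preliminary is the coupling argument of Bickel and Freedman (1981). It holds for any design.

**Lemma 4.** *If $\|\hat\epsilon-\epsilon\|^2=o_p(n)$, then both $\|\epsilon^*\|^2/n$ and the conditional variance of $\epsilon_1^*$ tend to one in probability. Suppose also that $w=w(X)$ satisfies $\|w\|_\infty/\|w\|\to_p0$. Then the laws of $w^\top\epsilon/\|w\|$ given $X$, and of $w^\top\epsilon^*/\|w\|$ given $(X,Y)$, converge to $N(0,1)$ in probability.*

*Proof.* Let $d_2$ be the quadratic Wasserstein distance, $F_n$ the empirical law of the errors, and $\hat F$ the resampling law. Then
$$d_2(\hat F,F)\le\|\hat\epsilon-\epsilon\|/\sqrt n+|\bar\epsilon|+d_2(F_n,F)\to_p0.$$
Given the data, couple each $\epsilon_i^*$ optimally with some $\epsilon_i'\sim F$, independently over $i$. The conditional second moments of $\|\epsilon^*-\epsilon'\|/\sqrt n$ and of $w^\top(\epsilon^*-\epsilon')/\|w\|$ both equal $d_2(\hat F,F)^2$. The law of large numbers and Lindeberg's theorem finish the proof. ∎

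### A1.2 Proof of Theorem 1

The main task is to show that $\hat S\setminus\{k\}$ carries little information about $Z_k$. We measure this by a variant of the max-information of Dwork et al. (2015). Rules (F1) and (F2) below are analogues of their post-processing and description-length bounds.

**Definition 2.** Random elements $U_k$, $k\le p$, are *free* if, with constants independent of $n$ and $k$,
$$E\phi(X_{-k},U_k,Z_k)\le e^{CL}\Big\{\sup_{x,u}E\phi(x,u,Z_k)\Big\}^c$$
for every measurable $\phi$ with values in $[0,1]$.

When constructing free elements, we may redefine them outside one high-probability event common to all $k$. We use four rules.

**(F1)** Constants are free. If $U_k$ is free, so is any function of $(X_{-k},U_k)$.

**(F2)** An element chosen by an arbitrary random rule from a list of $e^{CL}$ free elements, with common constants, is free.

**(F3)** Let $g\sim N(0,I_n)$ be independent of a $\sigma$-field $\mathcal H$. Suppose that $X,U_k,a_k$ are $\mathcal H$-measurable, $U_k$ is free, and $\|a_k\|\le C\sqrt L$. Then $(U_k,g+a_k)$ is free.

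**(F4)** If $f_k\in\mathbb R^n$ is free, then w.h.p. $|Z_k^\top f_k|\le C\sqrt L\|f_k\|$ for all $k$.

Rule (F1) is immediate, and (F2) follows by summing over the list. For (F3), the Gaussian likelihood ratio and the Cauchy–Schwarz inequality give
$$E\{\phi(X_{-k},U_k,g+a_k,Z_k)\mid\mathcal H\}\le e^{\|a_k\|^2/2}\,E\{\phi(X_{-k},U_k,g,Z_k)\mid\mathcal H\}^{1/2}.$$
Take expectations, use Jensen's inequality, and apply Definition 2 to $\phi$ with $g$ integrated out. For (F4), let $\phi$ be the indicator of $|Z_k^\top f_k|>K\sqrt L\|f_k\|$. This event has probability at most $2e^{CL-cK^2L}$, which is below $p^{-2}$ for a large constant $K$.

We treat the original and bootstrap problems together. Let $\mathcal H$ be a $\sigma$-field for which $X$ is measurable. Call a noise vector $\zeta$ *spherical* if
$$\zeta=\zeta_0+\varrho\,P_V^\perp g/\|P_V^\perp g\|.\tag{7}$$
Here $g\sim N(0,I_n)$ is independent of $\mathcal H$, and $V$ is a subspace of dimension at most two. The quantities $V,\zeta_0,\varrho$ are $\mathcal H$-measurable, with $\zeta_0\in V$, $\|\zeta_0\|=O_p(1)$ and $\varrho/\sqrt n\to_p1$.

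Call an $\mathcal H$-measurable $\theta\in\mathbb R^p$ *admissible* if the following hold w.h.p.

**(H1)** Some sparse $\bar\theta$ satisfies $\|X(\theta-\bar\theta)\|\le C\sqrt{sL}$ and $\|\theta-\bar\theta\|_\infty\le\lambda$.

**(H2)** There are free, $\mathcal H$-measurable vectors $\theta^{(k)}$ such that, for all $k$, the difference $\theta_{-k}-\theta^{(k)}$ is sparse and $\|X_{-k}(\theta_{-k}-\theta^{(k)})\|\le C\sqrt L$.

**Proposition 1.** *Let $y=X\theta+\zeta$, with $\theta$ admissible and $\zeta$ spherical. Then the estimators $\hat b,\tilde\beta,\hat\beta$ computed from $y$ satisfy the expansions and sup-norm bounds of Theorem 1, with $(\theta,\zeta)$ in place of $(\beta^0,\epsilon)$. Moreover, $\|X(\tilde\beta-\theta)\|\le C\sqrt{sL}$ w.h.p., and $\tilde\beta$ is admissible for any $\sigma$-field containing $\mathcal H$ and $g$.*

*Proof.* All bounds below hold w.h.p., simultaneously in $k$. By (7), $\zeta=\tau g+\zeta_1$, where $\tau\to_p1$, $\zeta_1\in V$ and $\|\zeta_1\|=O_p(1)$. Gaussian tails conditional on $\mathcal H$ give
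$$\|X^\top\zeta\|_\infty\le3n\lambda/4,\qquad\|X^\top W_k\zeta\|_\infty+|Z_k^\top W_k\zeta|\le Cn\lambda.\tag{8}$$
The first bound uses $\sqrt2<3/2$. Lemma 3 now shows that $T=\operatorname{supp}(\hat b)$ satisfies
$$|T|\le Cs,\qquad\|X(\hat b-\theta)\|\le C\sqrt{sL}.\tag{9}$$
Put $T_k=T\setminus\{k\}$ and $y^{(k)}=y-\theta_kX_k$.

*Step 1: free approximations of the response.* Let $t_k$ be any random numbers with $|t_k|\le C\lambda$. We claim that there are vectors $y'_k$ such that
$$(\theta^{(k)},y_k')\text{ is free},\qquad\|y'_k-y^{(k)}-t_kX_k\|\le p^{-5}.\tag{10}$$
Indeed, $y^{(k)}+t_kX_k=X_{-k}\theta^{(k)}+\tau(g+a_k)$, where
$$a_k=\tau^{-1}\{X_{-k}(\theta_{-k}-\theta^{(k)})+t_kX_k+\zeta_1\},\qquad\|a_k\|\le C\sqrt L.$$
Fix an $\mathcal H$-measurable orthonormal basis of $V$. Round $\tau$, $t_k$ and the coordinates of $\zeta_1$ to multiples of $p^{-6}$. This changes the response by at most $C\sqrt n\,p^{-6}$.

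On the event that $\tau\in[1/2,2]$ and $\|\zeta_1\|\le\sqrt L$, the rounded values belong to a deterministic grid of size $p^C\le e^{CL}$. At each fixed grid point, $a_k$ is $\mathcal H$-measurable. Replace it by zero if its norm exceeds $C\sqrt L$. Rules (F3) and (F1) then apply at each grid point, and (F2) gives (10).

*Step 2: a common expansion.* Consider an estimator $\theta+\delta$ and a vector $\psi$. Suppose that, for every $k$,
$$\psi=W_k(\zeta-\delta_kX_k+f_k+X_{-k}h_k),\tag{11}$$
where $f_k$ is free, $h_k$ is sparse, and
$$\|f_k\|\le C\sqrt{sL},\qquad\|X_{-k}h_k\|\le C\sqrt n(\lambda+|\delta_k|).$$
Define $x=\theta+\delta+\Theta X^\top\psi/\operatorname{tr}W$ and $\xi_k=Z_k^\top W_k\zeta/\operatorname{tr}W$. Since $(\Theta X^\top\psi)_k=Z_k^\top\psi$,
$$(x_k-\theta_k-\xi_k)\operatorname{tr}W=\delta_k(\operatorname{tr}W-Z_k^\top W_kX_k)+Z_k^\top W_kf_k+Z_k^\top W_kX_{-k}h_k .$$
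By Lemma 2(iii), the first term is at most $C\sqrt{nL}|\delta_k|$ in absolute value. By (F1) and (F4), the second is at most $CL\sqrt s=C\sqrt{nsL}\,\lambda$. By Lemma 2(i) and (iii), the third is at most
$$C\sqrt{nL}\,\|h_k\|_1\le C\sqrt{nsL}(\lambda+|\delta_k|).$$
Together with (8), these bounds give
$$|x_k-\theta_k-\xi_k|\le C\sqrt{sL/n}\,(\lambda+|\delta_k|),\qquad|\xi_k|\le C\lambda.\tag{12}$$

*Step 3: the lasso.* Use the unweighted case, with $\delta=\hat b-\theta$ and $\psi=y-X\hat b$. Apply (10) with $t_k=0$, and let $b'_k$ be the lasso solution for $(X_{-k},y'_k)$. Then (11) holds with
$$f_k=X_{-k}(\theta^{(k)}-b'_k),\qquad h_k=(\theta_{-k}-\theta^{(k)})+(b'_k-\hat b_{-k}).$$
The vector $f_k$ is free by (F1). By Lemma 3, (H1) and (H2), $b_k'$ is sparse and $\|f_k\|\le C\sqrt{sL}$. The vector $\hat b_{-k}$ is the lasso solution for $(X_{-k},y^{(k)}-\delta_kX_k)$, so the Lipschitz property gives the required bound on $X_{-k}h_k$.

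The KKT conditions say that $\hat b=\mathcal L(x)$. With (4), they also give $\|x-\hat b\|_\infty\le C\lambda$. Thus (12) implies $|\delta_k|\le C\lambda+o(1)|\delta_k|$, so
$$\|\hat b-\theta\|_\infty\le C\lambda.\tag{13}$$
Substituting (13) into (12) proves the expansion of $\hat b$.

*Step 4: near ties are rare.* Keep $\psi=y-X\hat b$. We show that, w.h.p.,
$$\#\{l\notin T:|X_l^\top\psi|\ge n\lambda-p^{-2}\}\le C.\tag{14}$$
Condition on $\mathcal H$, and assume Lemma 2(i) and $\varrho^2\in[n/2,2n]$. Call $l$ exceptional if $\|P_VX_l\|>c_\star\sqrt n/8$. A set $E$ of at most $s_\star$ exceptional indices satisfies
$$|E|c_\star^2n/64\le\|P_VX_E\|_F^2\le2\|X_E\|^2\le Cn.$$
Hence at most $C$ indices are exceptional.

Fix a nonexceptional $l$, and put $\bar x=P_V^\perp X_l/\|P_V^\perp X_l\|$. Write $P_V^\perp g=a\bar x+g_\perp$, where $a\sim N(0,1)$ is independent of $g_\perp$. Except with probability $Ce^{-c\sqrt n}=o(1/p)$, we have $|a|\le n^{1/4}$ and $\|g_\perp\|^2\in[n/2,2n]$.

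Fix such a $g_\perp$. Differentiating (7) gives, uniformly over $|a|\le n^{1/4}$,
$$\frac{d\zeta}{da}=\frac{\varrho}{\|g_\perp\|}\{\bar x+O(n^{-1/4})\},$$
with the remainder measured in Euclidean norm. For $a<a'$ in this range, it follows that
$$\zeta(a')-\zeta(a)=tX_l+f,\qquad t\ge c(a'-a)/\sqrt n,\qquad\|f\|\le c_\star t\sqrt n/4.$$

Suppose that, at both $a$ and $a'$, the lasso selects at most $s_\star/3$ variables and omits $l$. Then $\Delta\psi=X(te_l-\Delta b)+f$, and Lemma 2(i) gives $\|\Delta\psi\|\ge3c_\star t\sqrt n/4$. By (2),
$$tX_l^\top\Delta\psi\ge\|\Delta\psi\|(\|\Delta\psi\|-\|f\|)\ge ct^2n.$$
Hence $X_l^\top\Delta\psi\ge c\sqrt n(a'-a)$.

For either sign, the values of $a$ at which the lasso has these two properties and $\pm X_l^\top\psi\in[n\lambda-p^{-2},n\lambda]$ therefore form a set of diameter at most $Cp^{-2}$. Since $a$ has a bounded density, a union bound over $l$, together with (9), proves (14).

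*Step 5: the selected set is free.* By (13), we may apply (10) with $t_k=\theta_k-\hat b_k$. From now on, $y'_k$ denotes this approximation only. The lasso for $(X_{-k},y^{(k)}+t_kX_k)$ has residual $\psi$. The residual $\psi'_k$ of the lasso for $(X_{-k},y_k')$ is therefore within $p^{-5}$ of $\psi$. Define
$$T_k'=\{l\ne k:|X_l^\top\psi'_k|\ge n\lambda-p^{-2}/2\}.$$
This set is a function of $(X_{-k},y'_k)$. It contains $T_k$, and $|T'_k\setminus T_k|\le C$ by (14). There are at most $p^C$ choices for the indices to delete. By (F1) and (F2),
$$(\theta^{(k)},y'_k,T_k)\text{ is free}.\tag{15}$$

*Step 6: the two refits.* For lasso+ols, use the unweighted case, with $\check\beta=\tilde\beta$ and $\psi=y-X\tilde\beta$. For LPR, use the weighted case, with $\check\beta=\hat\beta$ and
$$\psi=\frac{p+n\lambda_2}{n\lambda_2}(y-X\hat\beta).$$
The normal equations of LPR then read $X^\top\psi=(p+n\lambda_2)\hat\beta_{T^c}$. In both cases, with $\delta=\check\beta-\theta$,
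$$W_k^{-1}\psi=y^{(k)}-\delta_kX_k-X_{T_k}\check\beta_{T_k},\qquad X_{T_k}^\top\psi=0.$$
Let $\Pi_k=X_{T_k}(X_{T_k}^\top W_kX_{T_k})^{-1}X_{T_k}^\top W_k$. This projection has norm at most $C$ by Lemma 2(ii), and
$$\psi=W_k(I-\Pi_k)(y^{(k)}-\delta_kX_k).$$
Thus (11) holds with
$$\begin{aligned}
f_k&=X_{-k}\theta^{(k)}-\Pi_ky'_k,\\
X_{-k}h_k&=X_{-k}(\theta_{-k}-\theta^{(k)})+\Pi_k(y'_k-y^{(k)}+\delta_kX_k).
\end{aligned}$$
By (H2), (9) and (10), $h_k$ can be taken sparse and satisfies the required bound. The vector $f_k$ is free by (15). Up to a vector of norm $C\sqrt L$, it equals
$$(I-\Pi_k)X_{-k}(\theta-\hat b)_{-k}-\Pi_k\zeta.$$
The first term has norm at most $C\sqrt{sL}$ by (9) and (13). By (8), so does the second:
$$\|\Pi_k\zeta\|\le C\|X_{T_k}^\top W_k\zeta\|/\sqrt n\le C\sqrt{sL}.$$
Hence (12) applies.

Since $\Sigma(x-\check\beta)=X^\top\psi/\operatorname{tr}W$, we have $\check\beta=\mathcal Rx$. Here $\mathcal R=\mathcal R_{T,\infty}$ for lasso+ols and $\mathcal R=\mathcal R_{T,\kappa}$ for LPR. Equivalently,
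$$\check\beta-\theta=\mathcal R(x-\theta+\theta_{T^c})-\theta_{T^c}.\tag{16}$$
By (13), $\|\theta_{T^c}\|_\infty\le C\lambda$. Equations (5), (12) and (16) give $\|\delta\|_\infty\le C\lambda+o(1)\|\delta\|_\infty$. Therefore $\|\delta\|_\infty\le C\lambda$, and (12) proves both expansions.

*Step 7: admissibility of $\tilde\beta$.* This vector is sparse, so (H1) holds. For (H2), let $\tilde\beta^{(k)}$ be the least squares coefficient of $y'_k$ on $X_{T_k}$, which is free by (15). The vector $\tilde\beta_{-k}$ is the corresponding coefficient of $y^{(k)}-(\tilde\beta_k-\theta_k)X_k$. These two responses differ by at most $C\sqrt L$ in norm, which gives (H2).

Finally, let $P_T$ project onto the span of $X_T$. By (8) and (9),
$$\|X(\tilde\beta-\theta)\|\le\|X(\hat b-\theta)\|+\|P_T\zeta\|\le C\sqrt{sL}.\qquad∎$$

*Proof of Theorem 1.* Every assertion of the theorem is invariant under a common orthogonal transformation of $(X,\epsilon,\epsilon^*)$. We use this invariance to make both noise vectors spherical.

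Let $V=\operatorname{span}(\epsilon,\hat\epsilon)$. Given $\epsilon$, we may generate $X$ as $O_1X'$, where $X'$ is a copy of the design and $O_1$ is an independent uniform orthogonal map fixing $\epsilon$. The residual vectors satisfy $\hat\epsilon=O_1\hat\epsilon'$. Given $(\epsilon,X',\hat\epsilon)$, the map $O_1$ is uniform among the orthogonal maps that fix $\epsilon$ and send $\hat\epsilon'$ to $\hat\epsilon$. Hence the law of $X$ given $(\epsilon,\hat\epsilon)$ is invariant under all orthogonal maps fixing $V$ pointwise. This remains true after conditioning on $\epsilon^*$, which is generated from $\hat\epsilon$ alone.

Let $O_2$ be uniform on this last group. Then $(X,\epsilon,\epsilon^*)$ has the law of $(O_2X,\epsilon,\epsilon^*)$, which is an orthogonal image of $(X,\epsilon,O_2^\top\epsilon^*)$. We may therefore keep $P_V\epsilon^*$ and $\|P_V^\perp\epsilon^*\|$, and replace the direction of $P_V^\perp\epsilon^*$ by a fresh uniform direction in $V^\perp$.

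Next, apply an independent uniform orthogonal map to the whole triple. The new design has the original law and is independent of the new error vector. The direction of that vector is uniform and independent of its length. On an enlarged probability space, the two uniform directions can be written as $g/\|g\|$ and $P_V^\perp g^*/\|P_V^\perp g^*\|$, where $V$ now denotes the rotated subspace. Here $g$ is standard Gaussian and independent of $(X,\|\epsilon\|)$. The vector $g^*$ is standard Gaussian and independent of $(X,\epsilon,g,P_V\epsilon^*,\|P_V^\perp\epsilon^*\|)$.

The original noise is now spherical, with the zero subspace in (7). The vector $\beta^0$ is admissible. For (H1), keep its entries that exceed $\lambda$ in absolute value; the rest is deterministic and has norm at most $\sqrt s\lambda$. For (H2), take $\theta^{(k)}=\beta^0_{-k}$. Proposition 1 proves the assertions for the original sample. It also shows that $\tilde\beta$ is admissible and that $\|\hat\epsilon-\epsilon\|^2\le CsL=o(n)$ w.h.p.

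Apply Lemma 4 before the rotations. It gives $\|\epsilon^*\|^2/n\to_p1$ and
$$E(\|P_V\epsilon^*\|^2\mid X,Y)\le2+o_p(1).$$
The rotations preserve these two norms. Thus the bootstrap noise is spherical, and Proposition 1 with $\theta=\tilde\beta$ proves the bootstrap assertions. The bound on $\kappa$ is Lemma 2(ii). ∎

### A1.3 Proof of Theorem 2

We return to the original probability space. Take $C_1=4/\gamma$, so that $e^{-\gamma r/4}=1/L$. Let $N'$ be the set of indices within distance $r$ of $\operatorname{supp}(u)$.

*Step 1: selection near the target.* Put $[x]_l=\sum_ie^{-\gamma d(l,i)/2}|x_i|$. The triangle inequality for $d$ and (3) give $\langle\langle x\rangle\rangle_l\le C[x]_l$. Define
$$\chi_l=[\Xi_0\epsilon]_l+[\Xi_0\epsilon^*]_l+\ell_n .$$
The rows of $\Xi_0$ have norm at most $C/\sqrt n$ w.h.p. By Minkowski's inequality and Lemma 4, the first two terms have conditional second moments at most $C/n$ w.h.p. Markov's inequality and Condition 3 give
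$$\sum_{l\in N}\chi_l^2/m_l^2\to_p0.$$

By Theorem 1 and (4), replacing $\beta^0$ by the input of $\hat b$ changes $\mu_l$ by at most $C\chi_l$. Hence $\hat S\cap N=A\cap N$ w.h.p.

For $l\in N'$, it follows from (3) and (13) that $[\beta^0_{\hat S^c}]_l\le C\ell_n+C\lambda/L\le C\ell_n$. Equations (5) and (16) then give $\langle\tilde\beta-\beta^0\rangle_l\le C\chi_l$. Applying (4) to the input of $\hat b^*$ shows that $\hat S^*\cap N'=A\cap N'$ w.h.p.

*Step 2: linearization.* Put
$$q=\mathcal R_{A,\kappa}^\top u,\qquad w=\Xi^\top q,\qquad\nu=\sum_j\frac{|u_j|}{1+\kappa1_{j\notin A}}.$$
In (16), the argument of $\mathcal R$ has sup norm at most $C\lambda$, for both the original and the bootstrap sample. By (6), replacing $\mathcal R$ by $\mathcal R_{A,\kappa}$ changes the contrast by at most $C\nu\lambda/L^2$.

By (4), $\|\beta^0-\mathcal L(\beta^0)\|_\infty\le C\lambda$, so $\|\beta^0_{A^c}\|_\infty\le C\lambda$. The vectors $\beta^0_{\hat S^c}-\beta^0_{A^c}$ and $\tilde\beta_{(\hat S^*)^c}$ therefore have sup norm at most $C\lambda$, and both vanish on $N'$. By (3) and (5), each contributes at most $C\nu\lambda/L^2$. The remainder $\Delta_3$ contributes at most $C\nu\|\Delta_3\|_\infty$. Thus
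$$\begin{aligned}
u^\top(\hat\beta-\beta^0)&=B+w^\top\epsilon+o_p(\nu/\sqrt n),\\
u^\top(\hat\beta^*-\tilde\beta)&=w^\top\epsilon^*+o_p(\nu/\sqrt n).
\end{aligned}\tag{17}$$

*Step 3: the scale and the limit.* By (5), $\|q\|_1\le C\nu$. The identity $u=q+\kappa(\Theta q)_{A^c}$ and the bounded support of $u$ give $\nu\le C\|q\|$. Hence $\|q\|_\infty\ge\|q\|^2/\|q\|_1\ge c\nu$.

By Lemma 2(iii), $\|X^\top w-q\|_\infty=o(\nu)$ w.h.p., so $\|w\|\ge c\nu/\sqrt n$. The rows of $\Xi$ have norm at most $C/\sqrt n$, so also $\|w\|\le C\nu/\sqrt n$.

For every orthogonal $O$, we have $w(OX)=Ow(X)$. The direction of $w$ is therefore uniform, and $\|w\|_\infty/\|w\|\to_p0$. Lemma 4 and (17) prove the first assertion. Here the remainders are also conditionally negligible, by Markov's inequality.

Finally, let $u=e_j$ and $\|\beta^0_{N\setminus A}\|_\infty=o(n^{-1/2})$. Then
$$B=(\mathcal R_{A,\kappa}\beta^0_{A^c})_j-\beta^0_j1_{j\notin A}.$$
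By (3) and (5), the first term is $o(\nu/\sqrt n)$. We have $\nu=1$ in case (a) and $\nu=1/(1+\kappa)$ in case (b). Both conclusions follow. ∎

### A1.4 Proof of Corollary 1

Let $z=\operatorname{sign}(\beta^0_S)$ and $h=\Sigma_{SS}^{-1}z$, both padded with zeros. The vector $z-\Sigma h$ vanishes on $S$, so Lemma 1 gives $\|h\|_\infty\le C$.

Put $b'=\beta^0_S-\lambda h$ and $v'=\lambda\Sigma h$. For large $C_2$, the vector $b'$ has signs $z$ and magnitudes at least $\lambda$ on $S$. For every $l\in M$, therefore, $v'_l\in\lambda\,\partial|b'_l|$. Moreover, $|b'_l+v'_l|$ is at least $2\lambda$ on $S$ and at most $(1-\eta)\lambda$ on $M\setminus S$.

Let $b=\mathcal L(\beta^0)$ and $v=\Sigma(\beta^0-b)$. Then
$$\Sigma(b-b')_M+(v-v')_M=\Sigma\{\beta^0_{M\setminus S}+(\beta^0-b)_{M^c}\}-(v-v')_{M^c}.$$
Lemma 1 applies by monotonicity of the subdifferential. For $l\in N$, it gives
$$|\mu_l(\beta^0)-b'_l-v'_l|\le C(n^{-1/2}+\lambda/L^2)=o(\lambda).$$
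Hence $A\cap N=S\cap N$, and $m_l\ge\eta\lambda/2$ on $N$ for large $n$. The expression in Condition 3 is at most $C|N|/L\le C(\log L)^C/L$, which tends to zero. Theorem 2 applies. ∎

### A1.5 Proof of Theorem 3

The population maps act on coordinate $j$ separately. By Theorem 1, w.h.p., $j\in\hat S$ exactly when $|\beta^0_j+(\Xi_0\epsilon+\Delta_1)_j|>\lambda$, and
$$\tilde\beta_j=\{\beta^0_j+(\Xi_0\epsilon+\Delta_2)_j\}1_{j\in\hat S},\qquad\hat\beta_j=\frac{\beta^0_j+(\Xi\epsilon+\Delta_3)_j}{1+\kappa1_{j\notin\hat S}}.$$
The same formulas hold in the bootstrap. As in Step 3 of Section A1.3, the vectors $w=\Xi^\top e_j$ and $\Xi_0^\top e_j$ have norm of order $n^{-1/2}$ and satisfy the hypothesis of Lemma 4. It suffices to consider subsequences along which $a_n$ has a limit in $[-\infty,\infty]$.

If $a_n\to\infty$, then $j\in\hat S$ w.h.p. and $\tilde\beta_j=\beta_j^0+O_p(n^{-1/2})$. Hence $j\in\hat S^*$ w.h.p. The method is normal with bias zero, and so is valid.

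If $a_n\to-\infty$, then w.h.p. $j\notin\hat S$, $\tilde\beta_j=0$ and $j\notin\hat S^*$. The method is normal with $B=-\kappa\beta_j^0/(1+\kappa)$ and $\omega=\|w\|/(1+\kappa)$. Thus $|B|/\omega\asymp b_n$ w.h.p., which gives both claims in this case.

If $a_n\to a\in\mathbb R$, then $b_n\to\infty$, and we must show that the method is not valid. We have $P(j\notin\hat S\mid X)\to_p\Phi(-a)>0$. When $j\notin\hat S$, the estimation error exceeds $c\lambda$ in absolute value, apart from an event of vanishing probability. The sampling law therefore puts mass at least $\Phi(-a)-o_p(1)$ outside $[-c\lambda,c\lambda]$.

For samples with $j\notin\hat S$, however, $\tilde\beta_j=0$ and the bootstrap error is $O_p(n^{-1/2})=o_p(\lambda)$. On these samples, the distance in Definition 1 is at least $\Phi(-a)/2-o_p(1)$. ∎

### A1.6 Proof of Theorem 4

Consider a response $X_A\theta+\zeta$. By the KKT conditions, the lasso is unique and has support $A$ provided that
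$$z_l\{\theta+G_{AA}^{-1}(X_A^\top\zeta/n-\lambda z)\}_l>0\quad(l\in A),$$
$$|\lambda G_{lA}G_{AA}^{-1}z+X_l^\top(I-P_A)\zeta/n|<\lambda\quad(l\notin A).$$
For the original sample, take $\theta=G_{AA}^{-1}X_A^\top X\beta^0/n$ and $\zeta=f+\epsilon$. The linear forms in $\epsilon$ have weight norms $\{(G_{AA}^{-1})_{ll}/n\}^{1/2}$ in the first display, and at most $n^{-1/2}$ in the second. A sub-Gaussian maximal inequality and Condition 4 give $\hat S=A$ w.h.p.

On this event, $\hat\epsilon=f+(I-P_A)\epsilon$. Each entry of the right side has bounded sub-Gaussian norm. By Markov's inequality, $n^{-1}\sum_i\exp(\hat\epsilon_i^2/C)=O_p(1)$, so the resampling law has sub-Gaussian norm $O_p(1)$. Apply the two displays again, with $\theta+G_{AA}^{-1}X_A^\top\epsilon/n$ in place of $\theta$ and with $\zeta=\epsilon^*$. The same maximal inequality gives $\hat S^*=A$ w.h.p.

The normal equations now give the two linear representations. Since $\|\hat\epsilon-\epsilon\|^2=\|f\|^2+\|P_A\epsilon\|^2=o_p(n)$, Lemma 4 gives normality.

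It remains to assume Conditions 1–11 of LXL, with their exponents $c_1,\dots,c_4$. Take $A$ to be their set of large coefficients and $z=\operatorname{sign}(\beta_A^0)$. Then $\log p=O(n^{c_2})$ and $|A|=o(\sqrt n)$. Their Conditions 3, 4 and 6–8 give $\min_Az_lb_l\ge cn^{(c_3-1)/2}$ and $\max_l(G_{AA}^{-1})_{ll}\le C$. Their Conditions 5, 7 and 8 bound the second minimum in our Condition 4 below by $cn^{(c_4-1)/2}$. Both $c_3$ and $c_4$ exceed $c_2$.

Their Conditions 8–10 give $\|f\|_\infty\le C+o(n^{1/4})\sqrt{|A|/n}=O(1)$, and their Condition 11 gives $\|f\|^2=o(n)$. Our Condition 4 therefore holds.

Their Conditions 7 and 11 also give $\sqrt nB\to0$, $\sqrt n\|w\|_\infty\to0$ and $n\|w\|^2\to\sigma_1^2$. If $\sigma_1>0$, their conclusion follows from normality. If $\sigma_1=0$, it follows from Chebyshev's inequality. ∎

## A2. Examples related to Condition 3

**Example 1. An unstable selected model.** Let $\Sigma=I$, $d(k,l)=|k-l|$, $p=2n$ and $\lambda_1=2\sigma\sqrt{(\log p)/n}$. Let $\beta^0_1=2\lambda_1$, let the last $\lfloor n/\log^3n\rfloor$ coefficients equal $\lambda_1$, and let the others vanish. By Theorem 1, each of these last variables is selected with probability tending to $1/2$. Nevertheless, Conditions 1–3 hold for $u=e_1$, and the interval for $\beta^0_1$ is valid.

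In the next two examples, the first three predictors are independent of the rest, with $\Sigma_{12}=0$ and $\Sigma_{13}=\Sigma_{23}=\rho$. Choose the metric so that this block is at distance more than $2r$ from the other indices. Let $\beta_1^0,\beta_2^0\ge4\lambda_1$ and $\beta_3^0=0$. The rest of the model is arbitrary, subject to Conditions 1 and 2.

**Example 2. Failure of the irrepresentable condition.** Take $\rho=2/3$, as in Zhao and Yu (2006). The irrepresentable quantity for variable 3 is $4/3$. On the block,
$$\mathcal L(\beta^0)=(\beta^0_1-3\lambda_1,\ \beta_2^0-3\lambda_1,\ 3\lambda_1).$$
All three margins are at least $\lambda_1$. The lasso selects the null variable w.h.p., and yet Theorem 2(a) shows that all three intervals are valid.

**Example 3. A zero margin.** Take $\rho=1/2$ and $p/n\to\infty$, so that $m_3=0$ and $\kappa\to_p\infty$. For an input $x$ within $o(\lambda_1)$ of $\beta^0$ on the block, the population lasso selects variables 1 and 2. It selects variable 3 exactly when $x_3>0$.

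By Theorem 1, variable 3 is omitted with conditional probability tending to $1/2$, and then $\sqrt n\hat\beta_3=o_p(1)$. Also, $\sqrt n\tilde\beta_3\ge1$ with probability bounded away from zero. For such samples, $\sqrt n(\hat\beta^*_3-\tilde\beta_3)$ equals either $\sqrt n(\Xi\epsilon^*)_3$ or $-\sqrt n\tilde\beta_3$, up to $o_p(1)$. For fixed $0<t<1$, its conditional mass in $[-t,t]$ is at most $Ct+o_p(1)$. The sampling law has mass at least $1/2-o_p(1)$ there, so the method is not valid for $\beta^0_3$.

This is the boundary phenomenon of Andrews (2000). It shows that Condition 3 cannot simply be dropped, even under exact sparsity and a beta-min condition.

## References

Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28. arXiv:1902.08885.

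Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Chatterjee, A. and Lahiri, S. N. (2013). Rates of convergence of the adaptive lasso estimators to the oracle distribution and higher order refinements by the bootstrap. *Ann. Statist.* 41.

Choudhury, M. and Das, D. (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *Adv. Neural Inf. Process. Syst.* 28.

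Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.

Javanmard, A. and Montanari, A. (2013). Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46. arXiv:1508.02757.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

Li, S. (2017). Debiasing the debiased lasso with bootstrap. arXiv:1711.03613.

Liu, H., Xu, X. and Li, J. J. (2020). A bootstrap lasso + partial ridge method to construct confidence intervals for parameters in high-dimensional sparse linear models. *Statist. Sinica* 30, 1333–1355. arXiv:1706.02150.

Liu, H. and Yu, B. (2013). Asymptotic properties of Lasso+mLS and Lasso+Ridge in sparse high-dimensional linear regression. *Electron. J. Statist.* 7.

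Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Statist.* 7.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. B* 76.

Zhang, Y. and Politis, D. N. (2022). Ridge regression revisited: debiasing, thresholding and bootstrap. *Ann. Statist.* 50. arXiv:2009.08071.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statist. Sci.* 36. arXiv:1705.05543.
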